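# The Exact Number of Logistic Neurons Needed for Winner Selection in Synchronous Cognitive Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** The positive neurons of a fuzzy-rough cognitive network (FRCN) compete to single out one of $N$ decision classes. With many classes, they fall into an oscillation that erases the input. We ask whether any choice of weights can make such a competition work. Consider a synchronously updated network of logistic neurons with arbitrary weights, slopes and biases. An input from $[0,1]^N$ is the initial state of $N$ neurons, and any further neurons start at zero. For every input with a unique maximum, the network must converge to a state in which the same neuron is strictly the largest of the $N$. We prove that the smallest such network has $N$ neurons for $2\le N\le 6$ and $N+1$ neurons for $N\ge 7$. The lower bound holds even if a set of inputs of measure zero is disregarded. The upper bound is attained by adding one neuron to the FRCN, without changing an existing weight. For every analytic sigmoid with an even, bell-shaped derivative, the minimum is also $N+1$ once $N$ exceeds an explicit threshold.

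**Keywords:** fuzzy-rough cognitive network; fuzzy cognitive map; winner-take-all; network size; stability; convergence

## 1. Introduction

Fuzzy cognitive maps (FCMs) [1] are recurrent networks whose neurons and weights have a meaning in the modelled problem. The input is the initial state, all neurons are updated simultaneously, and the conclusion is read from the limit. Fuzzy-rough cognitive networks, introduced by Nápoles et al. [2], apply this scheme to classification. Every class has a positive neuron, which excites itself and inhibits its rivals.

Vanloffelt et al. [3] found experimentally that removing the connections between positive neurons does not reduce performance, and that optimizing the weights does not improve it. Concepción et al. [4] proved that the ranking of these neurons is invariant. Harmati [5] discovered that their behaviour depends on the number of classes. With two or three classes and the usual slope, the initially largest neuron wins. With more classes, an increasing share of the simulated inputs approaches a limit cycle with equal coordinates, and the positive neurons lose all influence on the decision. This leaves open whether the size effect belongs to the particular weights of the FRCN or to FCM reasoning itself.

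In other models, winner-take-all networks of every size are known. Grossberg [6] and Majani et al. [7] constructed them in continuous time. MAXNET [8] works in discrete time with $N$ neurons, but its transfer function is piecewise linear. For synchronous sigmoid networks, Marcus and Westervelt [9] gave a condition that excludes oscillation, although it does not ensure a single winner. Lower bounds on size are known for feedforward threshold circuits [10] and for stochastic spiking networks under time constraints [11]. To our knowledge, the minimum size has not been determined for deterministic recurrent sigmoid networks.

We determine it for the logistic function, with synchronous updating and inputs ranging over the whole unit cube. First, we show that correct selection without auxiliary neurons forces the weight matrix into a family that generalizes the FRCN matrix. Next, we prove that for $N\ge7$ every member of this family fails on a set of inputs of positive measure: strong inhibition makes all neurons equal, and weaker inhibition cannot separate the two largest. For $N\le6$ we give weights that work. Finally, we show that one auxiliary neuron, started at zero, repairs the FRCN for every $N$. Thus the minimum is
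$$N\quad\text{for }2\le N\le6,\qquad\qquad N+1\quad\text{for }N\ge7 .$$

Section 2 describes the model and earlier findings, and Section 3 collects the mathematical tools. Section 4 proves lower and upper bounds for general sigmoids. Section 5 locates the threshold for the logistic function. Section 6 relates the results to the final decision, and Section 7 concludes.

## 2. Cognitive Networks and Winner Selection

### 2.1. Construction of the Networks

Let $\sigma(u)=1/(1+e^{-u})$. The positive neurons of an FRCN follow the rule
$$x_i(t+1)=\sigma\Big(\lambda\Big(2x_i(t)-\sum_{j=1}^N x_j(t)\Big)\Big),\tag{1}$$
usually with $\lambda=5$. They receive no input from the negative, boundary or decision neurons. We study a much larger class of rules.

**Definition 1.** A *sigmoid* is a real-analytic function $f$ from $\mathbb R$ onto $(0,1)$ such that $f(-u)=1-f(u)$ and $f'$ is positive and strictly decreasing on $[0,\infty)$. A *network* with $n$ neurons is an iteration
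$$x(t+1)=F(x(t)),\qquad F(x)=f(Wx+b),\tag{2}$$
where $W\in\mathbb R^{n\times n}$, $b\in\mathbb R^n$, and $f$ acts coordinatewise. The coordinates of $Wx+b$ are the *pre-activations*.

Individual slopes and self-memory terms inside $f$ can be absorbed into $W$ and $b$. Networks based on $\tanh$ become logistic networks after an affine change of the state.

**Definition 2.** Let $n\ge N\ge2$. An *input* is a point of $[0,1]^N$. It gives the initial values of the first $N$ neurons, and the other neurons start at $0$. If its largest coordinate is unique, the index $i$ of that coordinate is the *leader*. The *lead is kept* if
$$\liminf_{t\to\infty}\Big(x_i(t)-\max_{j\le N,\ j\ne i}x_j(t)\Big)>0 .$$
The input is *decided* if the lead is kept and $x(t)$ converges. A *selector* for $N$ classes is a network that decides every input having a leader.

No particular margin or speed is required. "Almost every" refers to Lebesgue measure, and $\mathbf 1$ denotes the all-ones vector. We write $\delta(x)=\max_i x_i-\min_i x_i$ and say that an input *collapses* if $\delta(x(t))\to0$.

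### 2.2. Preliminary Results

The following findings are our starting point.

- Negative and boundary neurons converge to a common value that does not depend on the input [4].
- Rule (1) preserves the ranking of the positive neurons. Its fixed points can be studied through one scalar function with at most three monotone branches [4,5].
- The matrix in (1) has eigenvalue $2-N$ along $\mathbf 1$ and eigenvalue $2$ on the differences. For $N\ge5$, the fixed point with equal coordinates therefore loses stability by period doubling before it starts to separate the neurons [5].

Lemma 4 below turns the last observation into a restriction on all possible weights.

## 3. Mathematical Background

### 3.1. Branches of the Fixed Point Equation

Fix a sigmoid $f$ and a number $a>1/f'(0)$. Define $p>0$ by $af'(p)=1$, and put
$$H(u)=u-af(u).$$
Up to a change of variables, this is the scalar function used in [4,5]. It increases on $(-\infty,-p]$ and on $[p,\infty)$, decreases in between, and satisfies $H(-u)=-a-H(u)$. Hence there is a unique $q>p$ with
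$$h_0:=H(p)=H(-q)\ <\ h_1:=H(-p)=H(q).$$

For $h\in[h_0,h_1]$, let $\alpha(h)\in[-q,-p]$ and $\beta(h)\in[p,q]$ be the smallest and largest solutions of $H(u)=h$. Both are continuous in $h$. A third solution exists exactly when $h_0<h<h_1$, and it lies in $(-p,p)$. For $h\notin[h_0,h_1]$, the solution is unique.

Put $\rho=a(f(p)-\tfrac12)$. Strict concavity gives $\rho>p$, and the definitions give
$$\begin{gathered}a\big(f(p)-f(-q)\big)=a\big(f(q)-f(-p)\big)=p+q,\\ a\big(f(p)-f(-p)\big)=2\rho,\qquad h_1-h_0=2(\rho-p).\end{gathered}\tag{3}$$
In particular $p+q>2\rho$, so $q>\rho$. Regarding $a$, $q$ and $\rho$ as functions of $p$, we define
$$\kappa_f=\sup_{p>0}\frac{2(p+q)}{q-\rho}=\sup_{p>0}\ 2\Big(1-\frac{p+\rho}{p+q}\Big)^{-1}.\tag{4}$$

**Lemma 1.** *For every sigmoid, $4\le\kappa_f<\infty$. Moreover, $q<7p/3$ for all sufficiently small $p$.*

**Proof.** The quotient in (4) is continuous in $p$. As $p\to\infty$, (3) gives $2\rho/(p+q)\to1$. Also $p/\rho\to0$, because $pf'(p)\le2(f(p)-f(p/2))\to0$. So the quotient tends to $4$.

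Near zero, $f(u)=\frac12+f'(0)u-\gamma u^m+O(u^{m+2})$ with $\gamma>0$ and an odd $m\ge3$. For fixed $\tau$,
$$\frac{H(\tau p)-H(-p)}{a}=\gamma p^m\big[1+\tau^m-m(1+\tau)\big]+O(p^{m+2}).$$
The bracket is negative at $\tau=1$, hence at some $\tau_0>1$, and it is positive at $\tau=7/3$. Thus $\tau_0p<q<7p/3$ for small $p$. Since $\rho/p\to1$, the quotient stays bounded as $p\to0$. ∎

### 3.2. Convergence of Symmetric Networks

The next condition is due to Marcus and Westervelt [9]. Convergence to a single point follows by the standard Łojasiewicz argument; see [12].

**Lemma 2.** *If $W$ is symmetric and all its eigenvalues exceed $-1/f'(0)$, then every orbit of (2) converges.*

**Proof.** For $t\ge1$, the orbit lies in a compact subset of $(0,1)^n$. Let $\Phi'=f^{-1}$, and consider the analytic function
$$E(x)=\sum_i\Phi(x_i)-\tfrac12x^TWx-b^Tx .$$
Write $E_t=E(x(t))$ and $\Delta_t=x(t)-x(t+1)$. Since $\Phi'(x(t+1))=Wx(t)+b$ and $\Phi''\ge1/f'(0)$,
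$$E_t-E_{t+1}\ge\tfrac12\Delta_t^T\Big(W+\frac{I}{f'(0)}\Big)\Delta_t\ge\eta\|\Delta_t\|^2$$
for some $\eta>0$. Furthermore, $\nabla E(x(t))=f^{-1}(x(t))-f^{-1}(x(t+1))$ has norm $O(\|\Delta_t\|)$.

Let $\bar x$ be a limit point, and add a constant to $E$ so that $E(\bar x)=0$. Then $E_t\downarrow0$. The Łojasiewicz inequality for analytic functions states that $|E|^{1-\varepsilon}\le C\|\nabla E\|$ near $\bar x$, for some $C$ and some $\varepsilon\in(0,1)$. By concavity of the $\varepsilon$-th power, $\|\Delta_t\|\le C'(E_t^\varepsilon-E_{t+1}^\varepsilon)$ while $x(t)$ is near $\bar x$. This bound telescopes. Once the orbit is close enough to $\bar x$, it therefore stays close and has finite length. ∎

## 4. General Results on Winner Selection

### 4.1. Networks without Auxiliary Neurons

In this subsection $n=N$. We assume no symmetry and no sign pattern. The task itself imposes a structure on the weights.

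**Lemma 3.** *Let $N\ge3$. If the lead is kept for almost every input, then there are $a>0$, $c\in\mathbb R$ and $v\in\mathbb R^N$ such that*
$$F_i(x)=f(ax_i+c-v^Tx),\qquad i=1,\dots,N.\tag{5}$$

**Proof.** Let $Q=(0,1)^N$. Let $C_i\subset Q$ be the set of inputs with leader $i$, and let $\Gamma_i\subset Q$ be the set of inputs with $\liminf_t(x_i(t)-\max_{j\ne i}x_j(t))>0$. The sets $\Gamma_i$ are disjoint, and $x\in\Gamma_i$ if and only if $F(x)\in\Gamma_i$. By assumption, $Z=\bigcup_i(C_i\,\triangle\,\Gamma_i)$ is a null set.

*Step 1: $F^{-1}(Z)$ is null.* This is clear if $W$ is invertible. Suppose that $W\xi=0$ with $\xi\ne0$. Each $\Gamma_i$ is then invariant under translations along $\xi$ within $Q$. If $\xi_j>\xi_i$, a small translation carries an open subset of $C_i$ into $C_j$, which is impossible. Hence $\ker W=\mathbb R\mathbf 1$, and $\operatorname{im}W=\ell^\perp$ for some $\ell\neq0$.

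Let $\pi$ be the projection onto $\mathbb R^N/\mathbb R\mathbf 1$. Both $C_i$ and $\Gamma_i$ are invariant along $\mathbf 1$, so $Z=Q\cap\pi^{-1}(Z')$ for a null set $Z'$. If $\pi\circ F$ is a submersion somewhere, then by analyticity it is a submersion almost everywhere, and $F^{-1}(Z)$ is null.

Otherwise $\mathbf 1$ lies in the image of the Jacobian of $F$ at every point. With $\psi=1/f'$, this says that
$$\sum_i\ell_i\psi(u_i)=0$$
on an open part of the hyperplane $b+\ell^\perp$, and hence on all of it. The function $\psi$ is positive and even, with a unique minimum at $0$. There are three cases.

- If only one $\ell_i$ is nonzero, the identity is false.
- If at least three are nonzero, say $\ell_1,\ell_2,\ell_3$, express $u_3$ through the other variables and apply $\partial^2/\partial u_1\partial u_2$. This gives $\psi''\equiv0$, which is impossible for an even nonconstant function.
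- If exactly two are nonzero, say $\ell_1>0$ and $\ell_2$, then $\ell_1\psi(u_1)=-\ell_2\psi(u_2)$ on the hyperplane. Comparing the values and positions of the minima shows that the hyperplane is $u_1=u_2$. Then $x_1(t)=x_2(t)$ for all $t\ge1$, so $\Gamma_1$ is empty, a contradiction.

*Step 2: the form of $F$.* By Step 1, $F(x)\in C_i$ for almost every $x\in C_i$. By continuity, $F(\overline{C_i})\subset\overline{C_i}$. Thus $F_i=F_j$ on the common wall of $C_i$ and $C_j$. The pre-activations $u_i$ are affine in $x$, so $u_i-u_j=a_{ij}(x_i-x_j)$ identically, for some constants $a_{ij}$.

Adding these identities around a triangle of indices shows that all $a_{ij}$ have a common value $a$. This gives (5). If $a<0$, the ranking is reversed, and if $a=0$, all coordinates become equal. Hence $a>0$. ∎

For a network (5), the mean value theorem gives
$$x_i(t+1)-x_j(t+1)=af'(\zeta)\,\big(x_i(t)-x_j(t)\big),\tag{6}$$
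with $\zeta$ between the two pre-activations. So the strict ranking is preserved, as in [4]. We also obtain the following rule about ties.

**(T)** *If $x_i(0)\ne x_j(0)$ and both coordinates converge to $f(u)$, then $af'(u)\le1$.*

Let $V=\sum_iv_i$ denote the total inhibition.

**Lemma 4.** *For a network (5) with $a>0$, either a nonempty open set of inputs collapses, or*
$$af'(0)>1,\qquad 0<V\le2a,\qquad h_1+Vf(-p)\le c\le h_0+Vf(p).\tag{7}$$

**Proof.** We have $\delta(F(x))\le2f(a\delta(x)/2)-1$. If $af'(0)\le1$, the right side is less than $\delta(x)$ whenever $\delta(x)>0$, so every input collapses. Assume from now on that $af'(0)>1$.

On states with equal coordinates, $F$ acts as $\varphi(y)=f((a-V)y+c)$. The second iterate $\varphi^2$ is nondecreasing. The function $\varphi^2(y)-y$ is analytic, positive at $0$ and negative at $1$. So it has a zero at which its sign changes from positive to negative. Consider any such zero $y$, and write $y=f(u)$ and $\varphi(y)=f(u')$. Then
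$$(a-V)^2f'(u)f'(u')\le1.\tag{8}$$

We claim that an open set of inputs collapses if $\mu:=a^2f'(u)f'(u')<1$. Take a small closed interval $J$ centred at $y$, which $\varphi^2$ maps into its interior. If $\varepsilon$ is small, $x_1\in J$ and $\delta(x)<\varepsilon$, then the first coordinate of $F^2(x)$ is again in $J$. By (6), also $\delta(F^2(x))\le\frac{1+\mu}2\delta(x)$. Hence $\delta(x(2t))\to0$, and (6) extends this to odd times. The claim follows.

If $|a-V|>a$, then (8) gives $\mu<1$. So assume that $0\le V\le2a$. Suppose that $H(u)+Vf(u)=c$ for some $u$ with $|u|>p$. Then $y=f(u)$ is a fixed point of $\varphi$ with $|\varphi'(y)|\le af'(u)<1$, and the claim applies again.

In the remaining case, $H+Vf-c$ is negative on $(-\infty,-p)$ and positive on $(p,\infty)$. This gives the bounds on $c$. Since $h_1>h_0$, these bounds force $V>0$. ∎

For (1) we have $a=2\lambda$ and $V=N\lambda$, so the bound $V\le2a$ reads $N\le4$. In general, it limits the average inhibition per neuron to $2a/N$. To see what this allows, define
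$$G_\theta(h)=h+V\big[\theta f(\beta(h))+(1-\theta)f(\alpha(h))\big],\qquad h\in[h_0,h_1].$$
The last condition in (7) becomes $G_0(h_1)\le c\le G_1(h_0)$. From (3),
$$G_0(h_1)-G_\theta(h_0)=2(\rho-p)+\frac Va\big[(1-\theta)(p+q)-2\rho\big].\tag{9}$$

**Lemma 5.** *Let a network (5) satisfy (7).*

*(i) If $\theta<2/\kappa_f$, then $G_\theta(h_0)<G_0(h_1)\le c$.*

*(ii) Let $K$ be a set of neurons with $\sum_{i\in K}v_i=\theta V$, where $0<\theta<1$. Suppose that $G_\theta(h)=c$ for some $h\in(h_0,h_1)$. Then the state with value $f(\beta(h))$ on $K$ and $f(\alpha(h))$ elsewhere is an asymptotically stable fixed point.*

**Proof.** (i) The right side of (9) is affine in $V$ and positive at $V=0$. At $V=2a$ it equals $2[q-\rho-\theta(p+q)]$, which is positive by (4).

(ii) At this state $c-v^Tx=h$, so it is a fixed point. Its Jacobian is $\Lambda(aI-\mathbf 1v^T)$, where $\Lambda$ is diagonal, with entries $f'(\beta(h))$ on $K$ and $f'(\alpha(h))$ elsewhere. Both values are less than $1/a$.

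The plane of vectors that are constant on $K$ and constant on its complement is invariant. On the quotient by this plane, the Jacobian acts as $a\Lambda$, with eigenvalues in $(0,1)$. On the plane, use the inner product with weights $\theta$ and $1-\theta$. Then $aI-\mathbf 1v^T$ is self-adjoint with eigenvalues $a$ and $a-V$, so its norm is $a$. The norm of $\Lambda$ is less than $1/a$. Hence all eigenvalues of the Jacobian lie inside the unit circle. ∎

**Theorem 1.** *Let $f$ be a sigmoid and $N>\kappa_f$. Consider any network (2) with $N$ neurons.*

*(a) The inputs that are not decided form a set of positive measure.*

*(b) If $W$ is symmetric, then even the inputs whose lead is not kept form a set of positive measure.*

**Proof.** Suppose that the assertion in question is false. Then the lead is kept for almost every input, so (5) and (7) hold by Lemmas 3 and 4. No asymptotically stable fixed point can have a tie for its largest coordinate, because all nearby inputs would lose their lead.

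(a) Number the neurons so that $v_1\le v_2\le\dots\le v_N$, and put $\theta=(v_1+v_2)/V$. Then $\theta\le2/N<2/\kappa_f$, so $G_\theta(h_0)<c$.

Choose a decided input with $x_1>x_2>\dots>x_N$, and let $x^*$ be its limit. The pre-activations at $x^*$ satisfy $u_1>u_2\ge\dots\ge u_N$. They all solve $H(u)=h^*$, where $h^*=c-v^Tx^*$. Since $u_1\ne u_2$, we have $h^*\in[h_0,h_1]$. Write $\alpha=\alpha(h^*)$ and $\beta=\beta(h^*)$.

If $u_3>\alpha$, then $u_2$ and $u_3$ both equal the middle solution, which lies in $(-p,p)$. This contradicts (T). Hence $u_3=\dots=u_N=\alpha$. Put $A=f(u_1)-f(\alpha)$ and $B=f(u_2)-f(\alpha)$. Then
$$0\le B<A\le f(\beta)-f(\alpha),\qquad c=G_0(h^*)+v_1A+v_2B .$$
The function $G_0$ is increasing, so $G_0(h^*)\le G_0(h_1)\le c$. Therefore
$$0\le v_1A+v_2B=\theta V\,\frac{A+B}2-(v_2-v_1)\frac{A-B}2.\tag{10}$$
In particular $\theta\ge0$.

If $\theta>0$, then (10) gives
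$$c<G_0(h^*)+\theta V\big(f(\beta)-f(\alpha)\big)=G_\theta(h^*).$$
So $G_\theta(h)=c$ for some $h\in(h_0,h^*)$. Lemma 5(ii) yields an asymptotically stable fixed point at which neurons 1 and 2 share the largest value, a contradiction.

If $\theta=0$, then (10) gives $v_1=v_2=0$. The sequence $c-v^Tx(t)$ is then independent of $x_1(0)$ and $x_2(0)$, and these two neurons obey the same scalar recursion. By Fubini's theorem, we can choose
$$y_1>y_2>y_3>y_4>x_3>\dots>x_N$$
so that all six inputs $(y_i,y_j,x_3,\dots,x_N)$ with $i<j$ are decided. The four scalar trajectories then have four distinct limits. Their pre-activations solve one equation $H(u)=h$, which has at most three solutions. This is again a contradiction.

(b) Symmetry of $W$ gives $v_i=V/N$ for all $i$. Let $k\le N$ be the largest integer with $G_{k/N}(h_0)<c$. Lemma 5(i) gives $k\ge2$, and (7) gives $k<N$.

By (3), $G_\theta(h_0)$ and $G_\theta(h_1)$ are affine in $\theta$ with the same slope. Applying Lemma 5(i) with $\theta=1/N$ and shifting by $k/N$, we get
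$$G_{k/N}(h_0)<c\le G_{(k+1)/N}(h_0)<G_{k/N}(h_1).$$
Lemma 5(ii) now yields an asymptotically stable fixed point at which $k$ neurons share the largest value, a contradiction. ∎

When the first inequality in Lemma 5(i) can be reversed and oscillation is excluded, a selector exists.

**Theorem 2.** *Let $a>1/f'(0)$ and $0<V<a+1/f'(0)$, and suppose that*
$$G_0(h_1)<c<G_{2/N}(h_0).\tag{11}$$
*Then the network with $W=aI-\frac VN\mathbf 1\mathbf 1^T$ and $b=c\mathbf 1$ is a selector for $N$ classes. For every sigmoid, such parameters exist when $2\le N\le5$.*

**Proof.** The eigenvalues of $W$ are $a$ and $a-V$, so every orbit converges by Lemma 2. By (6), the leader has the largest limit, say $f(u)$. Suppose that another neuron has the same limit. Then $|u|\ge p$ by (T).

All limiting pre-activations have the same value $h=H(u)$ under $H$. Moreover, $c=h+V\bar x$, where $\bar x$ is the mean of the limiting coordinates.

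If $u\le-p$, then $h\le h_1$ and $\bar x\le f(-p)$, so $c\le G_0(h_1)$. If $u\ge p$, then $h\ge h_0$. In that case two coordinates are at least $f(p)$ and all others are at least $f(-q)$, so $c\ge G_{2/N}(h_0)$. Both cases contradict (11).

For the last statement, take $V=a$. By (9), $G_{2/5}(h_0)-G_0(h_1)=(7p-3q)/5$, which is positive for small $p$ by Lemma 1. Since $G_\theta(h_0)$ increases with $\theta$, a suitable $c$ exists for all $N\le5$. ∎

### 4.2. One Auxiliary Neuron

We now add to (1) a *reference neuron* $z$. It follows the value of a class with no support, and the competition acts on the excess of each neuron over this value:
$$\begin{aligned}x_i(t+1)&=f\Big(\lambda\Big(2x_i(t)-\sum_{j=1}^Nx_j(t)+(N-2)z(t)\Big)\Big),\\ z(t+1)&=f\Big(\lambda\Big(Nz(t)-\sum_{j=1}^Nx_j(t)\Big)\Big),\qquad z(0)=0.\end{aligned}\tag{12}$$
There are no biases, and the weights among the positive neurons are those of the FRCN.

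**Theorem 3.** *Let $f$ be a sigmoid and $2\lambda f'(0)>1$. For every $N\ge2$, the network (12) is a selector.*

*More precisely, let $d^*$ be the unique positive solution of $d=2f(\lambda d)-1$. For every input with a leader, the leader converges to $(1+d^*)/2$ and all other neurons converge to $(1-d^*)/2$. This limit is asymptotically stable.*

**Proof.** Let the leader be neuron 1. Put $d_i=x_i-z$ and $D=\sum_id_i$. With a superscript $+$ for the next step, (12) gives
$$d_i^+=f(2\lambda d_i-\lambda D)-f(-\lambda D).\tag{13}$$
Hence $d_1>d_j\ge0$ for all $j\ne1$ at all times.

First, $D$ stays away from zero. All arguments of $f$ in (13) lie in $[-\lambda D,\lambda D]$, so $D^+\ge2\lambda f'(\lambda D)D$. Define $D_0>0$ by $2\lambda f'(\lambda D_0)=1$. If $D\le D_0$, then $D^+\ge D$. If $D_0<D\le N$, then $D^+\ge2\lambda f'(\lambda N)D_0$. Thus $D$ has a positive lower bound along the orbit, and so does $d_1\ge D/N$.

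Next we compare ratios, as Grossberg [6] did in continuous time. Let $0<d_j<d_1$, and write $u_i=2\lambda d_i-\lambda D$. Since $d_1+d_j\le D$,
$$-\lambda D<u_j<u_1\le-u_j .$$
So $f'<f'(u_j)$ on $[-\lambda D,u_j)$ and $f'\ge f'(u_j)$ on $[u_j,u_1]$. The mean of $f'$ over $[-\lambda D,u_1]$ therefore exceeds its mean over $[-\lambda D,u_j]$. By (13),
$$\frac{d_j^+}{d_1^+}<\frac{d_j}{d_1}.\tag{14}$$

If $d_j=0$, it remains zero. In either case $d_j/d_1$ has a limit $\omega_j\in[0,1)$. At a limit point of the sequence $d(t)$, and at its image under (13), the ratio equals $\omega_j$. This contradicts (14) unless $\omega_j=0$. So $d_j\to0$ for all $j\ne1$.

It follows that $d_1^+=g(d_1)+o(1)$, where $g(d)=2f(\lambda d)-1$. On $[0,\infty)$ the function $g$ is increasing, bounded and strictly concave, with $g(0)=0$ and $g'(0)>1$. It has one positive fixed point $d^*$, and $g'(d^*)<1$. The lower and upper limits of $d_1(t)$ are positive fixed points of $g$, so $d_1\to d^*$. Thus $x_1\to f(\lambda d^*)=(1+d^*)/2$, and all other neurons tend to $f(-\lambda d^*)=(1-d^*)/2$.

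Finally, the Jacobian of (13) at $(d^*,0,\dots,0)$ is triangular, with all diagonal entries equal to $g'(d^*)$. The map (12) depends only on $d$, so its remaining eigenvalue is zero. The limit is therefore asymptotically stable. ∎

## 5. Winner Selection with Logistic Neurons

We now take $f=\sigma$, so that $f'(0)=1/4$.

### 5.1. $N\le6$

Choose $a=5.19$, $V=9.18$ and $c=0$. Then $V<a+4$, and
$$\sigma(p)=\tfrac12\big(1+\sqrt{1-4/a}\big)=0.73941\ldots,\qquad p=1.04295\ldots,\qquad h_0=-2.79463\ldots$$
The point $u=\ln(0.088/0.912)$ is less than $-p$, and $H(u)=-2.79502\ldots<h_0$. Hence $\sigma(-q)>0.088$. It follows that
$$G_0(h_1)=-p+(V-a)\sigma(-p)<-1.0429+3.99\cdot0.2606<0,$$
$$G_{1/3}(h_0)=h_0+\tfrac V3\big(\sigma(p)+2\sigma(-q)\big)>-2.7947+3.06\cdot0.9154>0 .$$
So (11) holds for all $2\le N\le6$, and
$$W=5.19\,I-\frac{9.18}N\mathbf 1\mathbf 1^T,\qquad b=0\tag{15}$$
is a selector. For six classes and slope $\lambda=5$, this replaces the FRCN weights $1$ and $-1$ by $0.732$ and $-0.306$.

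### 5.2. $N\ge7$

**Lemma 6.** $\kappa_\sigma\le20/3$.

**Proof.** Put $s=\tanh(p/2)$ and $r=(p+q)/2$. Then $a=4\cosh^2(p/2)$ and $\rho=2s/(1-s^2)$. The first line of (3) becomes
$$\frac{\sinh r}{r}=\frac{\cosh(r-p/2)}{\cosh(p/2)}=\cosh r-s\sinh r .$$
Thus $s=L(r)$, where $L(r)=\coth r-1/r$. Also
$$\frac{p+\rho}{p+q}=\frac{T(s)}r,\qquad T(s)=\operatorname{artanh}s+\frac s{1-s^2}.$$
By (4), it suffices to prove that $T(L(r))<0.7r$ for all $r>0$.

This holds for small $r$, since $T(L(r))/r\to2/3$. Suppose that equality first occurs at some $r>0$. At that point $T'(s)L'(r)\ge0.7$. With $\tau=s^2$, differentiation gives
$$T'(s)=\frac2{(1-\tau)^2},\qquad L'(r)=1-\tau-\frac{2s}r .$$
The power series of $\operatorname{artanh}$ shows that $(1-\tau)\operatorname{artanh}s\le s(1-2\tau/3)$. Consequently
$$\frac{2s}{r}=\frac{1.4\,s}{T(s)}\ge\frac{2.1(1-\tau)}{3-\tau},\qquad\text{so}\qquad T'(s)L'(r)\le\frac{2(0.9-\tau)}{(1-\tau)(3-\tau)}.$$
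The last fraction is less than $0.7$ exactly when $7\tau^2-8\tau+3>0$. This always holds, because the discriminant is negative. We have reached a contradiction. ∎

Theorem 1 and Lemma 6 exclude $N$ neurons for $N\ge7$. The network (15) and Theorem 3 give the matching constructions. This proves our main result.

**Theorem 4.** *The smallest logistic selector for $N$ classes, in the sense of Definition 2, has $N$ neurons if $2\le N\le6$ and $N+1$ neurons if $N\ge7$. The minimum is the same if only almost every input has to be decided, and it is attained without biases.*

The position of the threshold has a simple interpretation. As $p\to0$, the quotient $(q-\rho)/(p+q)$ tends to $1/3$. This critical cluster fraction is familiar from local bifurcations with permutation symmetry; see, for example, [13]. Two tied winners make up less than one third of the network exactly when $N\ge7$. The proof above shows that neither larger weights nor asymmetric ones move the threshold past seven.

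## 6. Relation to Decision

Definition 2 reads the answer from the largest coordinate. A more elaborate decision layer, reading from an attracting fixed point, cannot avoid the lower bound.

**Corollary 1.** *Let $N\ge7$. There is no logistic network with $N$ neurons, together with a function $\chi$, such that almost every input converges to an asymptotically stable fixed point at which $\chi$ returns the leader of the input.*

**Proof.** Let $x^*$ be such a limit. It lies in the open cube, and all inputs near it converge to it. So almost all of them have leader $\chi(x^*)$. This is possible only if coordinate $\chi(x^*)$ is strictly the largest in $x^*$. Almost every input would then be decided, contrary to Theorem 4. ∎

For the original weights, the loss of information is nearly complete. The next statement confirms, for large $N$ and uniformly in the slope, the trend found by simulation in [5].

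**Proposition 1.** *Let $N\ge31$ and $\lambda>0$. Under rule (1), every input with coordinate sum at least $5$ collapses. The remaining inputs have volume at most $5^N/N!$.*

**Proof.** Let $S_t$, $M_t$ and $\delta_t$ be the sum, the maximum and the value of $\delta$ at time $t$. Since $\sigma'\le\min\{\sigma,1/4\}$, (6) gives
$$\delta_{t+1}\le2\lambda\min\{M_{t+1},\tfrac14\}\,\delta_t .$$
Put $N_0=\max\{4,3\lambda\}e^{2\lambda}$.

Suppose that $N\le N_0$ and $S_t\ge5$. Then $M_{t+1}\le e^{-3\lambda}$, and $\lambda S_{t+1}\le\max\{4\lambda,3\lambda^2\}e^{-\lambda}<1.63$. Hence $S_{t+2}\ge31\,\sigma(-1.63)>5$. Also $\delta_{t+2}\le\lambda^2e^{-3\lambda}\delta_t$, and this factor is less than one. Collapse follows by induction.

Suppose that $N>N_0$ and $t\ge1$. The function $\ln\sigma$ is 1-Lipschitz, and the pre-activations differ by at most $2\lambda$. So $M_t\le e^{2\lambda}S_t/N\le S_t/4$, and therefore $M_{t+1}\le e^{-\lambda S_t/2}$. This gives
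$$\delta_{t+1}\le4\lambda^2M_tM_{t+1}\,\delta_{t-1}\le\frac{8\lambda e^{2\lambda}}{eN}\,\delta_{t-1}\le\frac8{3e}\,\delta_{t-1}.$$
Since $8<3e$, every input collapses in this case.

The volume bound is the volume of the simplex $\{x\ge0:\sum_ix_i<5\}$. ∎

With the reference neuron and any $\lambda>2$, every input with a leader is decided. For $\lambda=5$ we have $d^*\approx0.9856$. The winner tends to about $0.9928$ and all other positive neurons to about $0.0072$, whatever the number of classes. These are the values found in [5] for two classes.

Now leave the rest of the FRCN unchanged. Let $B^*\approx0.9931$ be the common limit of the negative and boundary neurons, and let $m_k$ be the number of boundary neurons connected to decision neuron $k$. Up to a common positive factor and a common additive term, the limiting pre-activation of decision neuron $k$ is
$$\tfrac12B^*m_k+\begin{cases}2d^*,&k\text{ is the leader},\\0,&\text{otherwise}.\end{cases}$$
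Since $4d^*/B^*\approx3.97$, the leader's class is chosen unless another class has at least four more boundary connections. This rule is the same for every $N$.

## 7. Conclusions and Future Work

The size effect found in FRCNs reflects a limitation of synchronous sigmoid networks in general. With one logistic neuron per class, suitable weights give exact winner selection for up to six classes, and no weights give it for seven or more. A single reference neuron removes the limitation and leaves the existing weights intact. For every sigmoid in Definition 1, the minimum size is $N$ when $N\le5$ and $N+1$ when $N>\kappa_f$.

These results concern exact selection on the whole input cube, in exact arithmetic and without a time limit. Theorem 1 gives no lower bound on the measure of the failing inputs that is uniform in the weights, so the best approximate accuracy of $N$ neurons remains to be found. It also leaves open whether a non-symmetric network with $N\ge7$ neurons can keep the lead for almost every input if it is allowed to oscillate. Finally, the reference neuron starts at zero, as the decision neurons of an FRCN do. We do not know how many auxiliary neurons are needed if their initial values are arbitrary.
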